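# The Price of Personal Spot-Checking in Peer Grading with More Than Two Grades

Claude

*Autonomous unpublished manuscript*

## Abstract

An instructor can make careful peer grading a dominant strategy by sometimes asking a teaching assistant (TA) to grade an assignment, and rewarding the checked students who agree with the TA. Zarkoob, Fu and Leyton-Brown showed that, with two grades, TA workload is minimized by a *personal* mechanism, in which a student's chance of being checked depends only on her own report. We determine how far this result extends in their model. With $n\ge2$ students, $m\ge3$ grades and a noise model common to all graders, the worst-case ratio between the best personal workload and the optimal workload is $\Theta(nm)$. The lower bound persists when the noise has full support and graders see the true grade with any fixed probability below one. The upper bound holds for every prior and every feasible cost of effort. We also show that adding a second student can divide the optimal workload by $\Omega(m)$, and that no number of students can divide it by more than $O(m)$. Finally, when graders differ in noise and in cost, the ratio is unbounded already for two students and three grades.

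## 1 Introduction

Peer grading is useful only if students read the work they grade. Peer prediction encourages this by scoring reports against one another (Miller et al., 2005; Dasgupta and Ghosh, 2013; Shnayder et al., 2016), but its guarantees depend on what the other students do. Spot checking makes effort worthwhile whatever they do, at the price of TA time. Gao et al. (2016) studied mechanisms that check with a fixed probability.

Zarkoob et al. (2019) let the checking probabilities depend on the reports. They proved that, with two grades, it helps to look at a student's own report and does not help further to look at anyone else's. This holds even when graders have different noise models and costs. They named the extension beyond two grades as the most important problem left open.

There is good reason to expect their conclusion to survive, at least approximately. Under dominant strategies, a mechanism must motivate a student even when her peers lie, and even when their lies are correlated with the quality of the assignment. It seems that such reports should be of little use in deciding whether to check her.

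They can in fact be very useful. Consider an unusual grade. Sometimes it is an isolated slip by one student, and sometimes it describes the assignment, in which case most students report it. Checks of the first kind consume TA time and create almost no incentive. A personal mechanism cannot tell the two cases apart, while a general one can. The difficulty is that peers can disguise the second case as the first. We construct instances in which every such disguise switches on another source of incentive.

We work in the model of Zarkoob et al., in which only checked students are paid, and only for agreeing with the TA. We prove four results. The first three assume that all graders share one noise model and all students share one cost.

1. Some personal mechanism is always within a factor $29nm$ of the optimal workload (Theorem 1).
2. This is tight up to a constant for all $n\ge2$ and $m\ge3$, even with accurate graders and full-support noise (Theorem 2 and Corollary 1). The worst-case ratio thus jumps from $1$ to $\Theta(n)$ when a third grade is added.
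3. With two grades, extra students never reduce the optimal workload. With $m\ge5$ grades, the largest factor by which they can reduce it is $\Theta(m)$ (Corollary 2).
4. With heterogeneous noise and costs, the ratio is unbounded for three grades and any fixed $n\ge2$ (Theorem 3).

These are worst-case statements about growth rates, and our constants are far from optimized. The hard instances have a small cost of effort and very skewed priors. Theorem 1 shows that some grade must be rarely observed for the ratio to be large.

The closest comparison of personal and general mechanisms that we know outside peer grading is by Cacciamani et al. (2023). Their principal can condition payments on the true state at no cost and requires truthfulness only in equilibrium. They show that personal scoring can be suboptimal, but is optimal when signals are independent given the state. Our signals are conditionally independent too, and our gaps come from the cost of obtaining the reference grade. Hartline et al. (2020) optimize a single agent's scoring rule for effort. Wang et al. (2018) optimize spot checks that reveal effort directly. Meir et al. (2026) minimize verification of agents who report their own competence and want high scores.

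We first define the model (Section 2) and prove the upper bound (Section 3). We then construct the matching instances (Section 4), treat heterogeneous graders (Section 5), and conclude (Section 6).

## 2 Model

An assignment has an unknown quality $q$ in a set $Q$ of $m$ grades, drawn from a known prior $\pi$. Each of $n$ students can pay a cost $c>0$ to observe a signal in $Q$. Given $q$, the signals of the students and of the TA are independent, each with known distribution $\mu_q$. We write

$$P_s=\sum_q\pi_q\mu_q(s),\qquad P_{st}=\sum_q\pi_q\mu_q(s)\mu_q(t),$$

and assume $P_s>0$ for every $s$. The noise has *full support* if every $\mu_q(s)$ is positive. Its *accuracy* is $\min_q\mu_q(q)$.

**Strategy space.** A student either pays $c$ and reports some function of her signal, or pays nothing and reports a fixed grade. She may also randomize. She is *truthful* if she pays and reports her signal. The TA is not strategic.

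### 2.1 Spot-checking Mechanisms

**Definition 1 (Mechanism).** Given reports $r\in Q^n$, a mechanism checks student $i$ with probability $x_i(r)\in[0,1]$. She receives $R>0$ if she is checked and $r_i$ equals the TA's signal, and nothing otherwise. The mechanism is *personal* if each $x_i$ depends only on $r_i$.

Personal mechanisms are the PRSS mechanisms of Zarkoob et al., except that we allow different students to be treated differently.

**Definition 2 (DSIC).** A mechanism is *dominant-strategy incentive compatible* if, whatever strategies the others use, being truthful maximizes each student's expected reward minus cost.

**Definition 3 (Workload).** The *workload* is $\mathbb E[\max_i x_i(r)]$ under truthful play.

The maximum appears because one TA signal serves all students. An instance is *feasible* if it has a DSIC mechanism. We write $\mathrm{OPT}_n$ for the least workload of a DSIC mechanism, and $\mathrm{PER}_n$ for the least workload of a personal one. The *price of personal spot-checking*, $\Gamma(n,m)$, is the supremum of $\mathrm{PER}_n/\mathrm{OPT}_n$ over feasible instances with $n$ students and $m$ grades.

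### 2.2 Incentive Constraints

Let $\gamma=c/R$. Fix a student $i$ and pure strategies for the others. For our purposes each such strategy is a map from signals to reports, which is constant for a student who makes no effort. Define

$$x^q_t=\mathbb E[x_i(t,r_{-i})\mid q],\qquad V(s,t)=\sum_q\pi_q\,\mu_q(s)\,\mu_q(t)\,x^q_t .$$

By conditional independence, $V(s,t)$ is the expected reward, in units of $R$, that $i$ collects by reporting $t$ on the event that her signal is $s$. Let $G(s,t)=V(s,s)-V(s,t)$. A mechanism is DSIC if and only if, for every $i$ and all pure strategies of the others,

$$G(s,t)\ge0\quad\text{for all }s,t, \tag{1}$$

$$\sum_sG(s,t)\ge\gamma\quad\text{for all }t. \tag{2}$$

Constraint (1) rules out misreporting, and (2) rules out reporting $t$ without effort. Randomized strategies give averages of these constraints.

For a personal mechanism, the constraints concern a single vector $x\in[0,1]^Q$. Call a nonnegative vector $x$ *honest* if $P_{ss}x_s\ge P_{st}x_t$ for all $s,t$. Put

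$$U(x)=\sum_sP_{ss}x_s,\qquad L(x)=\max_tP_tx_t,$$

$$M_t(x)=\sum_s(P_{ss}x_s-P_{st}x_t)=U(x)-P_tx_t .$$

Thus $U$ is the reward for truthfulness and $L$ is the best reward without effort. The vectors satisfying (1) and (2) form the compact convex set

$$K=\{x\in[0,1]^Q:\ x\text{ is honest and }U(x)-L(x)\ge\gamma\}.$$

The first claim below is the observation on which Zarkoob et al. build their proof.

**Lemma 1.** *In a DSIC mechanism, $x_i(\cdot,r_{-i})\in K$ for all $i$ and $r_{-i}$. In particular, every feasible instance has a personal DSIC mechanism. If the workload is $W$ and the others are truthful, then $x^q\in K$ for every $q$, and*

$$W\ \ge\ \sum_q\pi_q\sum_s\mu_q(s)^2x^q_s\ \ge\ \gamma. \tag{3}$$

*Proof.* The others may report $r_{-i}$ without effort, which gives the first claim. Each $x^q$ is an average of such vectors. The middle term of (3) is the probability that a truthful student is paid. It is at most the probability that she is checked, and it is at least $\gamma$ by (2). ∎

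## 3 Approximately Optimal Personal Mechanisms

With two grades, a nonempty $K$ has a coordinatewise least element, and this makes personal mechanisms optimal. With more grades, different elements of $K$ can be cheap for different qualities. Our first result limits what a mechanism can gain by choosing among them.

**Theorem 1.** *In every feasible instance,*

$$\mathrm{PER}_n\le 29\,\min\Big\{nm,\ \frac1{\min_sP_s}\Big\}\cdot\mathrm{OPT}_n .$$

*Moreover, $\mathrm{OPT}_1\le29m\cdot\mathrm{OPT}_n$.*

The proof has three steps. In Step 1 we choose a vector $g\in K$ with the smallest value of $L$. A general mechanism could hope to beat $g$ by predicting a student's signal and lowering the corresponding probability. In Step 2 we show that the signals carrying half of the reward under $g$ have nearly proportional likelihoods when $L(g)$ is much larger than $\gamma$. In Step 3 we deduce that no mechanism can avoid paying for them.

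*Proof.* Honest vectors are closed under nonnegative combinations and under coordinatewise minima and suprema. If $x$ is honest, every summand of $M_t(x)$ is nonnegative, so $U(x)\ge L(x)$. By Cauchy–Schwarz, the vector

$$z_s=P_{ss}^{-1/2}$$

is honest. This is the idea behind the spherical scoring rule (see Gneiting and Raftery, 2007).

**Step 1.** Let $\lambda=\min_{x\in K}L(x)$, which is positive because $0\notin K$. Let $g$ be the coordinatewise supremum of all honest $x\in[0,1]^Q$ with $L(x)\le\lambda$. Then $g$ is honest, $L(g)\le\lambda$ and $U(g)\ge\lambda+\gamma$. Hence $g\in K$ and $L(g)=\lambda$. We also have

$$\min_tM_t(y)\le\gamma\quad\text{for every honest }y\le g. \tag{4}$$

Otherwise a slightly smaller multiple of $y$ would lie in $K$ and have $L<\lambda$. Taking $y=g$ gives $U(g)=\lambda+\gamma$.

**Step 2.** Put $w_s=P_{ss}g_s$ and $u_s=g_s/z_s$. Let $\theta$ be a median of $u$ under the weights $w$. That is, each of the sets $\{s:u_s\le\theta\}$ and $A=\{s:u_s\ge\theta\}$ has weight at least $U(g)/2$.

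The truncation $g'=\min\{g,\theta z\}$ is honest. Applying (4) to $(g+g')/2$ gives a grade $t$ with $M_t(g)+M_t(g')\le2\gamma$. Since $M_t(g)\ge\gamma$, we get $M_t(g')\le\gamma$, and therefore

$$M_t(g)+2M_t(g')\le3\gamma. \tag{5}$$

Write $g'_t=\zeta g_t$ with $\zeta\in[0,1]$. If $u_s\le\theta$, then $g'_s=g_s$, and the summand of $M_t(g')$ indexed by $s$ is $w_s-\zeta P_{st}g_t\ge(1-\zeta)w_s$. Summing over these $s$ gives

$$(1-\zeta)U(g)\le2M_t(g'). \tag{6}$$

Let $\kappa_s=P_{st}/\sqrt{P_{ss}P_{tt}}$. For $s\in A$,

$$\zeta P_{st}g_t=P_{st}g'_t\le P_{st}\theta z_t=\kappa_s\theta\sqrt{P_{ss}}\le\kappa_sw_s .$$

Using honesty of $g$, then (6) and (5), we obtain

$$\begin{aligned}\sum_{s\in A}w_s(1-\kappa_s)&\le\sum_{s\in A}(w_s-P_{st}g_t)+(1-\zeta)\sum_{s\in A}P_{st}g_t\\&\le M_t(g)+(1-\zeta)U(g)\le3\gamma.\end{aligned} \tag{7}$$

**Step 3.** Take a DSIC mechanism of workload $W$, and the vectors $x^q\in K$ from Lemma 1. Let $y^q=\lambda x^q/L(x^q)$. Then $y^q\le x^q$, the vector $y^q$ is honest, and $L(y^q)=\lambda$. It follows that $y^q\le g$ and $U(y^q)\ge\lambda$. Write $y^q_s=f_s(q)g_s$ with $f_s(q)\in[0,1]$. For every $q$,

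$$\sum_sw_s(1-f_s(q))=U(g)-U(y^q)\le\gamma,$$

and so

$$\sum_{s\in A}w_sf_s(q)\ge\frac{\lambda+\gamma}2-\gamma. \tag{8}$$

Let $e_s(q)=\mu_q(s)/\sqrt{P_{ss}}$. With expectations over $q\sim\pi$, we have $\mathbb E[e_s^2]=1$ and $\mathbb E[(e_s-e_t)^2]=2(1-\kappa_s)$. Pointwise, $e_s^2\ge e_t^2/2-(e_s-e_t)^2$. By (3), (7) and (8),

$$\begin{aligned}W\ge\sum_{s\in A}w_s\,\mathbb E[e_s^2f_s]&\ge\frac12\,\mathbb E\Big[e_t^2\sum_{s\in A}w_sf_s\Big]-2\sum_{s\in A}w_s(1-\kappa_s)\\&\ge\frac{\lambda-\gamma}4-6\gamma .\end{aligned}$$

Hence $\lambda\le4W+25\gamma\le29W$.

Now check every student according to $g$. This personal mechanism is DSIC. Its workload is at most $n\sum_sP_sg_s\le nm\lambda$, and also at most $\max_sg_s\le\lambda/\min_sP_s$. With a single student, its workload is at most $m\lambda$. ∎

## 4 Comparing Mechanisms

We now show that the factor $nm$ cannot be improved.

**Theorem 2.** *For every $\varepsilon\in(0,1/8]$ there is an $n_0$ with the following property. Suppose that $m\ge5$ and $n\ge2$, or that $m\in\{3,4\}$ and $n\ge n_0$. Then some feasible instance with full-support noise and accuracy at least $1-3\varepsilon$ satisfies*

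$$\mathrm{PER}_n\ \ge\ 10^{-4}\,\varepsilon^3\,nm\cdot\mathrm{OPT}_n .$$

The mechanisms that witness this bound treat the students symmetrically. We describe the instances and bound personal mechanisms in Section 4.1, and build the better mechanisms in Section 4.2.

The constraints (1) and (2) and the workload are all homogeneous in $(x,\gamma)$. We may therefore use checking *rates* larger than one. Dividing all rates and $\gamma$ by a large constant turns the rates into probabilities and leaves our ratios unchanged.

### 4.1 Hard Instances for Personal Mechanisms

The grades are a default grade $0$, $d\in\{1,2\}$ *anchors*, and a set $S$ of $k\ge1$ *rare* grades, so $m=1+d+k$. Each rare grade $s$ is attached to an anchor $a(s)$. Grade $0$ and the anchors are called *common*. Let $\nu$ give probability $\varepsilon$ to each anchor and $1-d\varepsilon$ to grade $0$. Set

$$\eta=\frac{\varepsilon}{nk},\qquad \alpha=\frac{\eta\rho}k .$$

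The parameter $\rho>0$ is chosen last and is sufficiently small. Asymptotic notation in Sections 4.1 and 4.2 refers to $\rho\to0$ with everything else fixed.

| Quality | Prior | Signal |
|---|---|---|
| $0$ | $\pi_0=1-d\eta-k\alpha$ | a draw from $\nu$ |
| anchor $a$ | $\eta$ | each rare grade attached to $a$ with probability $\rho$; otherwise $a$ |
| rare $s$ | $\alpha$ | $s$ with probability $1-\varepsilon$; otherwise a draw from $\nu$ |

The accuracy is at least $1-2\varepsilon$. We will use the bounds

$$1-\pi_0\le3\eta\le\tfrac14,\qquad P_s\le2\eta\rho,\qquad P_{ss}\le2\alpha\qquad(s\in S).$$

A rare signal is either a lone error on an assignment of anchor quality, or a correct observation of a rare quality. The errors trigger about $nk$ times as many TA calls as the correct observations, but they contribute almost nothing to agreement with the TA.

**Lemma 2.** *In this instance, for every $\gamma>0$, a personal DSIC mechanism for $n'\le n$ students has workload at least $n'k\gamma/8$.*

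*Proof.* Let $W$ be the workload. For each student $i$ and rare $s$, consider the event that the quality is $a(s)$, student $i$ sees $s$, and everyone else sees $a(s)$. These events are disjoint, and each has probability at least $\eta\rho/2$. So some student has a vector $x$ with

$$\sum_{s\in S}x_s\le\frac{2W}{n'\eta\rho}.$$

She sees each common grade $t$ with probability at least $\pi_0\varepsilon$, so $x_t\le4W/(3\varepsilon)$. Average (2) over $t\sim\nu$. The term for quality $0$ vanishes, and we get

$$\begin{aligned}\gamma&\le\sum_q\pi_q\sum_s\big(\mu_q(s)-\nu(s)\big)\mu_q(s)x_s\\&\le3\eta\cdot\frac{4W}{3\varepsilon}+\sum_{s\in S}P_{ss}x_s\ \le\ \frac{4W}{nk}+\frac{4W}{n'k}.\qquad∎\end{aligned}$$

*Remark.* A different reward table does not rescue personal mechanisms on these instances. Suppose checked students are paid any function of their report and the TA's signal with values in $[0,R]$, such as a function of their distance. The same computation holds with $P_s$ in place of $P_{ss}$ and gives $W\ge n\gamma/8$ for $n$ students. This is still a factor $\Omega(\varepsilon^3n)$ above the mechanisms that follow.

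### 4.2 Mechanisms That Discount Lone Errors

Both of our mechanisms treat rare reports in the same way. Let $h=\rho^{-1/2}$ and $H=\varepsilon/(8\eta\rho)$. A student who reports a rare grade $s$ is checked at rate

$$\begin{cases}h&\text{if all other students report }a(s),\\ h+H&\text{otherwise.}\end{cases}$$

Given pure strategies of the others, let $\beta_s$ be the probability of the second case conditional on $q=s$.

**Lemma 3.** *Suppose each common report $t$ is always checked at a rate in $[1/\nu(t),X]$, where $X$ does not depend on $\rho$. For small $\rho$, the following hold.*

1. *Whatever the others do, $G(t,s)\ge\varepsilon/4$ for common $t$ and rare $s$.*
2. *Whatever the others do, $G(s,t)\ge\varepsilon\beta_s/(16k)$ for rare $s$ and every $t\ne s$.*
3. *Under truthful play, the largest rate assigned to a rare report (zero if there is none) has expectation at most $1$.*

*Proof.* For part 1, quality $0$ alone gives $V(t,t)\ge\pi_0\nu(t)\ge3\varepsilon/4$. On the other hand, $V(t,s)\le P_s(h+H)\le\varepsilon/4+o(1)$.

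For part 2, quality $s$ alone gives

$$V(s,s)\ge\alpha(1-\varepsilon)^2(h+H\beta_s)\ge\frac{\alpha h}2+\frac{\varepsilon\beta_s}{16k}.$$

If $t$ is common, then $V(s,t)\le P_sX=O(\rho)$. If $t$ is rare, only the quality $a(s)$ can produce both $s$ and $t$, so $V(s,t)\le\eta\rho^2(h+H)=O(\rho)$. Both are smaller than $\alpha h/2=\Theta(\rho^{1/2})$.

For part 3, a rare signal occurs with probability $O(\rho)$, so the term $h$ contributes $o(1)$. The term $H$ is used only if the quality is rare, or if the quality is an anchor and two students see rare signals. These events have probabilities $\eta\rho$ and $O(\rho^2)$. The total is at most $\varepsilon/8+o(1)$. ∎

From now on let $\gamma=\varepsilon^2/48$. Lemma 3 gives every instance of (1) that involves a rare grade, and it gives (2) for rare $t$. It remains to choose the rates of the common reports, and to verify (1) and (2) for common grades.

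With two anchors, the other students cannot suppress all the large rates, because no one can report both anchors at once.

**Lemma 4.** *Let $d=2$, $k\ge2$ and $n\ge2$, with the rare grades split as evenly as possible between the anchors $a$ and $b$. Check each common report $t$ at rate $1/\nu(t)$. The resulting mechanism is DSIC and has workload at most $2/\varepsilon$.*

*Proof.* Let $t\ne t'$ be common. If $q$ is $0$ or rare, then $\mu_q$ is proportional to $\nu$ on the common grades, so $q$ contributes zero to $G(t,t')$. An anchor quality produces only one common signal, so its contribution is nonnegative. This proves (1).

For (2), fix one other student. Let $\sigma$ be the distribution of her report when her signal is drawn from $\nu$. Under every rare quality her signal is such a draw with probability $\varepsilon$, so $\beta_s\ge\varepsilon(1-\sigma(a(s)))$. Each anchor has at least $\lfloor k/2\rfloor\ge k/3$ rare grades. Hence

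$$\sum_{s\in S}\beta_s\ge\frac{\varepsilon k}3\big(2-\sigma(a)-\sigma(b)\big)\ge\frac{\varepsilon k}3 .$$

By Lemma 3, $\sum_{s\in S}G(s,t)\ge\varepsilon^2/48$ for every common $t$. The remaining terms of (2) are nonnegative. The workload is at most $1/\varepsilon+1$. ∎

With one anchor $a$, the others can suppress all the large rates by always reporting $a$. But then they also report $a$ when the quality is $0$, which almost never happens unanimously under truthful play. The next mechanism uses this event to supply the missing incentive.

**Lemma 5.** *Let $d=1$, $k\in\{1,2\}$ and $N=n-1$. Suppose $n$ is large enough that $(1-\varepsilon^2)^{N/2}\le\eta$ and $ne^{-N/4}\le\eta$. For a given student, let $Z$ be the number of others who do not report $a$. Check her reports $a$ and $0$ at the respective rates*

$$\frac{1+\eta^{-1}\mathbf 1[Z\le N/2]}{\varepsilon}\qquad\text{and}\qquad\frac{1+\eta^{-1}\mathbf 1[Z\le N/2]+\mathbf 1[Z=0]}{1-\varepsilon}.$$

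*The resulting mechanism is DSIC and has workload at most $7/\varepsilon$.*

Since $\eta\ge\varepsilon/(2n)$, the two conditions hold for all $n$ above some $n_0(\varepsilon)$.

*Proof.* Fix pure strategies of the others. Let $\phi_q=\Pr[Z=0\mid q]$, so that $\beta_s=1-\phi_s$. Put

$$\omega=\pi_0\phi_0+\alpha\varepsilon^2\sum_{s\in S}\phi_s\le1 .$$

Under quality $0$ or a rare quality, the common signals are proportional to $\nu$, and all terms of the two rates cancel except $\mathbf 1[Z=0]$. Under quality $a$, signal $0$ does not occur. Therefore

$$G(0,a)=(1-\varepsilon)\omega\ge0,\qquad G(a,0)=\eta\,\mu_a(a)^2\,x^a_a-\varepsilon\omega .$$

**Step 1: deviations to $0$.** Let $j$ be the number of others whose strategy maps signal $a$ to a report other than $a$.

Suppose $j\le N/2$. Given $q=a$, all the others see $a$ with probability $1-o(1)$, and then $Z=j$. So $x^a_a\ge(1-o(1))/(\varepsilon\eta)$, and

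$$G(a,0)\ge(1-o(1))/\varepsilon-\varepsilon\ge1 .$$

This gives (1) and (2) for $t=0$.

Suppose $j>N/2$. Under quality $0$ or a rare quality, each student sees $a$ with probability at least $\varepsilon^2$. So $\phi_0$, every $\phi_s$, and hence $\omega$ are at most $(1-\varepsilon^2)^{N/2}\le\eta$. Since $x^a_a\ge1/\varepsilon$, we get $G(a,0)\ge\eta/(2\varepsilon)-\varepsilon\eta\ge0$. Also $\beta_s\ge1/2$, so Lemma 3 gives $\sum_{s\in S}G(s,0)\ge\varepsilon/32\ge\gamma$.

**Step 2: deviations to $a$.** We have already shown (1), so only (2) remains. Generate the others' signals under quality $s$ by drawing them from $\nu$ and then replacing each by $s$, independently, with probability $1-\varepsilon$. With probability $1-\phi_0$, one of the initial draws leads to a report other than $a$. The first such draw survives with probability $\varepsilon$. Thus $\beta_s\ge\varepsilon(1-\phi_0)$, and

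$$G(0,a)+\sum_{s\in S}G(s,a)\ge\frac{\phi_0}2+\frac{\varepsilon^2(1-\phi_0)}{16}\ge\gamma .$$

**Step 3: workload.** Under truthful play and quality $0$, the count $Z$ is binomial with parameters $N$ and $1-\varepsilon\ge7/8$. Hoeffding's inequality gives $\Pr[Z\le N/2\mid q=0]\le e^{-N/4}$. So the probability that some student has $Z\le N/2$ is at most $(1-\pi_0)+ne^{-N/4}\le4\eta$. The largest common rate therefore has expectation at most $2/\varepsilon+4/\varepsilon$. Rare reports add at most $1$. ∎

### 4.3 The Worst-Case Gap

*Proof of Theorem 2.* If $m\ge5$, take $d=2$ and $k=m-3\ge2m/5$. Lemmas 2 and 4 give a ratio of at least $\varepsilon^3nk/768$. If $m\in\{3,4\}$, take $d=1$ and $k=m-2\ge m/3$. Lemmas 2 and 5 give a ratio of at least $\varepsilon^3nk/2688$. In both cases the ratio is at least $\varepsilon^3nm/8064$.

It remains to obtain full support, which we do by the standard device of adding a strictly truthful rule. Scale the rates and $\gamma$ so that all rates are at most $1/2$. Add $\delta z_t$ to the rate of each report $t$, where $z_t=P_{tt}^{-1/2}$ and $\delta>0$ is small. This increases $G(s,t)$ by

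$$\delta\big(\sqrt{P_{ss}}-P_{st}/\sqrt{P_{tt}}\big).$$

The matrix $(\mu_q(s))$ is strictly diagonally dominant, so no two of its columns are proportional. By Cauchy–Schwarz, the increase is positive whenever $s\ne t$. All of the finitely many nontrivial constraints (1) and (2) are now strict. The mechanism thus remains DSIC for all nearby noise models, and its workload varies continuously.

Next, $\mathrm{PER}_n$ is lower semicontinuous in the noise model. Indeed, along a convergent sequence of noise models, any limit point of personal DSIC mechanisms is DSIC for the limit model, with the limiting workload. Taking $\delta$ small and then mixing each $\mu_q$ with a sufficiently small amount of the uniform distribution completes the proof. ∎

**Corollary 1.** *$\Gamma(n,m)=\Theta(nm)$, uniformly over $n\ge2$ and $m\ge3$. The same holds for instances with full-support noise and any fixed accuracy requirement below one, with constants depending on that requirement.*

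*Proof.* Combine Theorems 1 and 2. In the finitely many remaining cases, where $m\le4$ and $n<n_0$, the ratio is at least $1$. Feasible instances exist there too: take nearly noiseless graders, a uniform prior and small $\gamma$. ∎

Zarkoob et al. observed that, with two grades, the optimal workload grows with the number of students. With more grades, an extra student can save TA work by showing that a report is probably a slip.

**Corollary 2.** *For $n\ge2$ and $m\ge5$, the supremum of $\mathrm{OPT}_1/\mathrm{OPT}_n$ over feasible instances is $\Theta(m)$, with absolute constants.*

*Proof.* The upper bound is part of Theorem 1. For the lower bound, use the instance of Lemma 4 with $\varepsilon=1/8$. Every mechanism for one student is personal, so Lemma 2 with $n'=1$ gives $\mathrm{OPT}_1/\mathrm{OPT}_n\ge\varepsilon^3(m-3)/768$. ∎

## 5 Heterogeneous Signal Distributions

We now let student $i$ have her own noise model $\mu^i_q$ and cost $c_i=\gamma_iR$, and let the TA have noise model $\tau_q$. Signals remain independent given $q$. Constraints (1) and (2) apply with $\gamma_i$ in place of $\gamma$, and with

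$$V(u,v)=\sum_q\pi_q\,\mu^i_q(u)\,\tau_q(v)\,x^q_v .$$

As before, a personal DSIC mechanism exists whenever any DSIC mechanism does. Zarkoob et al. show that personal mechanisms remain optimal in this model when there are two grades. With three, they have no approximation guarantee at all.

**Theorem 3.** *With heterogeneous noise models and costs, $\mathrm{PER}_n/\mathrm{OPT}_n$ is unbounded over feasible instances with three grades, for every fixed $n\ge2$.*

*Proof.* Let $Q=\{0,a,s\}$ and $0<\eta\le1/8$. The priors are $\pi_a=\eta$, $\pi_s=\eta^3$ and $\pi_0=1-\eta-\eta^3\ge3/4$. Every grader sees the true quality, with three exceptions:

- When $q=0$, the TA's signal is uniform on $\{0,a\}$.
- When $q=a$, student 1 sees $s$ with probability $\eta$.
- When $q=s$, the signal of each other student is uniform on $Q$.

Let $\gamma_1=1/5$ and $\gamma_j=\eta$ for $j\ge2$. As in Section 4, we use rates and rescale all rates and costs at the end. Vectors are listed in the order $(0,a,s)$.

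**Step 1: personal mechanisms.** Let $x$ be student 1's vector. The constraint $G(0,a)\ge0$ gives $x_a\le x_0$. Constraint (2) with $t=0$ gives $\eta x_a+\eta^3x_s\ge1/5$. The workload is therefore at least

$$\pi_0x_0+\eta^2x_s\ge\tfrac34(x_a+\eta^2x_s)\ge\frac3{20\eta}.$$

**Step 2: a general mechanism.** Check each student $j\ge2$ at rates $(2,1,0)$. For her,

$$G(0,a)=\pi_0/2,\quad G(0,s)=\pi_0,\quad G(a,0)=G(a,s)=\eta,\quad G(s,\cdot)=0,$$

so (1) and (2) hold.

Check student 1 at rates $(\eta^{-1}+2,\ \eta^{-1},\ \eta^{-2})$ if student 2 reports $a$, and at rates $(1,1,\eta^{-3})$ otherwise. Let $I_0,I_a\in\{0,1\}$ indicate whether student 2 reports $a$ on signals $0$ and $a$, respectively. For student 1,

$$G(0,a)=\pi_0I_0,\qquad G(0,s)\ge3/8,\qquad G(a,0)=G(a,s)\ge(1-\eta)I_a .$$

Further, $V(s,0)=0$ and $V(s,a)\le\eta$, while $V(s,s)=\eta^3x^s_s\ge\eta$. This proves (1), and also (2) for $t=s$.

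If $I_0=I_a=1$, the displayed bounds give (2) for $t\in\{0,a\}$. Otherwise, given $q=s$, student 2 reports something other than $a$ with probability at least $1/3$. Then $V(s,s)\ge1/3$, so $G(s,t)\ge1/3-\eta\ge1/5$ for $t\in\{0,a\}$. The mechanism is DSIC.

Under truthful play, the qualities $0$, $a$ and $s$ contribute at most $1$, $2$ and $1$ to student 1's expected rate. All other rates are at most $2$. The workload is at most $6$, so $\mathrm{PER}_n/\mathrm{OPT}_n\ge1/(40\eta)$. Letting $\eta\to0$ completes the proof. ∎

## 6 Conclusion

We have shown that the optimality of personal spot-checking is special to two grades. With three or more grades and agreement rewards, its worst-case price is $\Theta(nm)$ for identical graders, and it is unbounded for heterogeneous ones. The savings come from using peers to recognize isolated errors, in a way that no strategy of theirs can undermine.

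Two questions remain. Our instances do not satisfy the monotone likelihood ratio property, which is natural for ordered grades, and we do not know whether that property makes the price constant. We also leave open the exact value of $\Gamma(n,m)$ at the small sizes used in classrooms.
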